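# ON THE ASYMPTOTIC NORMALITY OF SEQUENTIAL DENSITY ESTIMATORS UNDER ARBITRARY NONDECREASING SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $f_n(x)$ be a recursive kernel estimator, based on independent observations, of a density $f$ on $R^p$ with bounded continuous second derivatives. The kernel and bandwidths satisfy the usual conditions for asymptotic normality. Let $N(t)$ be random sample sizes which tend to infinity in probability and may depend on the data in any way. We prove that if $N(t)$ is nondecreasing in $t$, then $(N(t)h_{N(t)}^p)^{1/2}(f_{N(t)}(x)-f(x))$ is asymptotically normal at all points with $f(x)>0$ outside a set of Hausdorff dimension zero. When, in addition, $\log N(t)$ has a nonrandom order of magnitude, we determine exactly the sets throughout which normality can fail. We also give a sufficient condition for normality at a prescribed point which does not require any normalization of $N(t)$ to converge in probability.

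## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors on a probability space $(\Omega,\mathcal B,P)$ with a common density $f$ on $R^p$. We study the recursive estimator of Isogai [9],

$$f_n(x)=\sum_{j=1}^n a_j\beta_{jn}K_j(x,X_j)+\beta_{0n}K(x),\qquad K_j(x,y)=h_j^{-p}K((x-y)/h_j). \tag{1.1}$$

Here $K$ is a kernel, $\{h_n\}$ is a sequence of bandwidths, $a_j=a/j$ with $0<a\le1$, and $\beta_{jn}=\prod_{i=j+1}^n(1-a_i)$. Write

$$T_n(x)=(nh_n^p)^{1/2}(f_n(x)-f(x)). \tag{1.2}$$

For nonrandom $n$, the asymptotic normality of $T_n(x)$ is known (Isogai [10]; see also Mokkadem, Pelletier and Slaoui [13]).

Suppose now that the number $N(t)$ of observations available at time $t$ is random. Carroll [6] obtained asymptotic normality of kernel estimators when $N(t)/\pi(t)\to1$ in probability for constants $\pi(t)\to\infty$; see also Stute [16]. Following Rényi [14], Isogai [10] proved it for $T_{N(t)}(x)$ when

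$$N(t)/\pi(t)\to\theta\quad\text{in probability} \tag{1.3}$$

for a positive discrete random variable $\theta$. Isogai [11] later treated more general regularity conditions on $N(t)$, and Fotopoulos [8] studied rates of convergence. These results belong to the theory of random indices begun by Anscombe [2]. In that theory the passage to an arbitrary positive $\theta$ is classical; see Blum, Hanson and Rosenblatt [5], Aldous [1], and Berti, Crimaldi, Pratelli and Rigo [4].

Some restriction is unavoidable at a prescribed point $x$, since a stopping rule may watch $T_n(x)$ itself. We show that one rule can spoil only very few points. Under the assumptions on $f$, $K$ and $h_n$ in Section 2, which are implied by those of [10], we obtain the following for $N(t)\to\infty$ in probability.

1. If $N(t)$ is nondecreasing, as a count of observations is, then (1.3) can be dropped altogether. Normality holds on $\{f>0\}$ outside a set whose Hausdorff $\phi$-measure vanishes whenever $\sum\phi(2^{-j})<\infty$. This series condition is sharp among the functions $\phi$ for which $r^{-p}\phi(r)$ is nonincreasing.
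2. Among nondecreasing families for which $\log N(t)$ has a nonrandom order of magnitude, the subsets of exceptional sets are characterized by a covering property. Every such set already occurs for stopping times with $|N(t)/t-1|\le\varepsilon$ for large $t$.
3. A prescribed point is not exceptional if $N(t)$ is insensitive to the observations very near that point. This contains the theorem of [10], and it covers rules for which $N(t)/t$ converges only in law.

To our knowledge the exceptional set has not been studied before. Section 2 collects the tools, Section 3 contains the theorems, and the main lemma is proved in the Appendix.

## 2. Auxiliary Results

The following assumptions hold throughout the paper. The density $f$ has bounded continuous second partial derivatives. The kernel $K$ is a bounded integrable Borel function with

$$\int K=1,\qquad \int u_iK(u)\,du=0\quad(1\le i\le p),\qquad \int\|u\|^2|K(u)|\,du<\infty,$$

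and $\|u\|^p|K(u)|\to0$ as $\|u\|\to\infty$. The positive sequence $\{h_n\}$ is nonincreasing, tends to zero, and satisfies

- (H1) $nh_n^p\to\infty$,
- (H2) $n^{1-2a}h_n^p\sum_{j=1}^n j^{2a-2}h_j^{-p}\to\beta$ for some $\beta\in(0,\infty)$,
- (H3) $(n^{1-2a}h_n^p)^{1/2}\sum_{j=1}^n j^{a-1}h_j^2\to0$.

These follow from conditions (H1), (H3) and (H5) of [10].

EXAMPLE ([10]). One may take $h_n=n^{-r/p}$ with $\max\{p/(p+4),1-2a\}<r<1$.

The letter $C$ denotes positive constants which may change from line to line. We write $B(y,r)$ for a closed ball and $[s]$ for the integer part of $s$. Put

$$D=\{x:f(x)>0\},\qquad \sigma^2(x)=a^2\beta f(x)\int K^2,\qquad b=1/(4\beta),$$

$$\gamma_n=\prod_{j=2}^n(1-a_j),\qquad d_n=(nh_n^p)^{1/2}\gamma_n,\qquad c_{jn}=(nh_n^p)^{1/2}a_j\beta_{jn}=a\,\frac{d_n}{d_j}\Big(\frac{h_j^p}{j}\Big)^{1/2}.$$

LEMMA 2.1.

(i) *$d_n\to0$, and $c_{jn}\le C(j/n)^b(h_j^p/j)^{1/2}$ for $1\le j\le n$.*

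(ii) *$d_n/d_u\sim(u/n)^{2b}$ as $u\to\infty$, uniformly for $u\le n\le2u$.*

(iii) *$\sum_{j\le n}c_{jn}^2h_j^{-p}\to a^2\beta$.*

(iv) *$C^{-1}n^{-1/p}\le h_n\le Cn^{-1/(p+4)}$.*

PROOF. The sequence $n^a\gamma_n$ has a limit $\gamma\in(0,\infty)$. Let $A_n=\sum_{j\le n}j^{2a-2}h_j^{-p}$. By (H2),

$$d_n^2A_n\to\beta\gamma^2,\qquad n(A_n-A_{n-1})/A_n\to4b.$$

Hence $\log A_n-\log A_{n-1}=(4b+o(1))/n$. Summation gives (ii). It also gives $A_j/A_n\le C(j/n)^{2b}$ for $j\le n$, so that $d_n/d_j\le C(j/n)^b$, which proves (i). Since $A_n\to\infty$, the sum in (iii) is

$$a^2d_n^2\sum_{j\le n}j^{-2}\gamma_j^{-2}h_j^{-p}\sim a^2d_n^2\gamma^{-2}A_n\to a^2\beta.$$

The lower bound in (iv) follows from (H1). The upper bound holds because the expression in (H3) is at least $(nh_n^{p+4})^{1/2}$. ∎

The density $f$ is bounded, as one sees by integrating $f(x+u)+f(x-u)\ge2f(x)-C$ over $\|u\|\le1$. Together with Taylor's formula, this gives, uniformly in $x$ and $j$,

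$$E|K_j(x,X_j)|\le C,\qquad EK_j^2(x,X_j)\le Ch_j^{-p},\qquad |EK_j(x,X_j)-f(x)|\le Ch_j^2. \tag{2.1}$$

Set $\xi_j(x)=K_j(x,X_j)-EK_j(x,X_j)$ and $M_n(x)=\sum_{j\le n}c_{jn}\xi_j(x)$. For $u\le n$,

$$M_n(x)=\frac{d_n}{d_u}\Big\{M_u(x)+\sum_{u<j\le n}\frac{d_u}{d_j}c_{jj}\xi_j(x)\Big\}. \tag{2.2}$$

We need locally uniform versions of the fixed-sample limit theorem of [10] and of Anscombe's condition.

PROPOSITION 2.2.

(i) *The difference $T_n(x)-M_n(x)$ is nonrandom and tends to zero uniformly in $x$. Moreover $\sup_{n,x}EM_n^2(x)<\infty$.*

(ii) *If $x_n\to x$, then $M_n(x_n)$ converges in law to $\mathcal N(0,\sigma^2(x))$, which is degenerate when $f(x)=0$.*

(iii) *There is a constant $C$ such that, for every $s\in(1,2]$,*

$$\limsup_{u\to\infty}\ \sup_xE\max_{u\le n\le su}|T_n(x)-T_u(x)|\le C(s-1)^{1/2}.$$

PROOF. Since $\beta_{0n}+\sum_ja_j\beta_{jn}=1$, (2.1) gives

$$|T_n(x)-M_n(x)|\le Cd_n+C(n^{1-2a}h_n^p)^{1/2}\sum_{j\le n}j^{a-1}h_j^2\to0.$$

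The second moment bound follows from (2.1) and Lemma 2.1(iii).

By dominated convergence, $h_j^pE\xi_j^2(y)\to f(y)\int K^2$ uniformly for $y$ in compact sets. Lemma 2.1(i), (iii) and the Toeplitz lemma then give $EM_n^2(x_n)\to\sigma^2(x)$. The summands of $M_n(x_n)$ are bounded by $C\max_{j\le n}(j/n)^b(jh_j^p)^{-1/2}$, which tends to zero by (H1). Lindeberg's theorem proves (ii).

For $u\le n\le su$, Lemma 2.1(ii) gives $|d_n/d_u-1|\le C(s-1)+o(1)$. The sum in (2.2) is a martingale in $n$, with variance at most $C\sum_{u<j\le su}j^{-1}\le C(s-1)$. Now (iii) follows from Doob's inequality and (i). ∎

Let $\mathcal L$ be the countable class of piecewise linear functions $g:R\to[0,1]$ which have Lipschitz constant at most one and finitely many vertices, all with rational coordinates. This class determines convergence in law and is closed under $g\mapsto1-g$. Let $\Gamma_g(x)$ be the integral of $g$ with respect to $\mathcal N(0,\sigma^2(x))$.

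Fix a compact set $S$, a function $g\in\mathcal L$ and $\lambda\in(0,1)$. For an integer $L\ge3$ put $q=2^{1/L}$, and for large $k$ put

$$W_k=\{n:q^{k-1}\le n<q^{k+2}\},\qquad G_k(x)=\max_{n\in W_k}g(T_n(x))-\Gamma_g(x).$$

Then $|G_k|\le1$. By Proposition 2.2(i), (ii), we have $Eg(T_n(x))\to\Gamma_g(x)$ uniformly on $S$. By part (iii) with $s=q^3$, we can and do choose $L$ and $k_1$ so that

$$EG_k(x)\le\lambda\qquad(x\in S,\ k\ge k_1). \tag{2.3}$$

Let $G_k^{(j)}(x)$ be obtained from $G_k(x)$ by replacing $K_j(x,X_j)$ with zero in (1.1). Put $\alpha_{jk}=(j/q^k)^b1\{j\le2q^k\}$. By Lemma 2.1(i),

$$|G_k(x)-G_k^{(j)}(x)|\le C\alpha_{jk}(h_j^p/j)^{1/2}|K_j(x,X_j)|,\qquad \alpha_{jk}\le2^b,\qquad \sum_j\frac{\alpha_{jk}}{j}\le C. \tag{2.4}$$

The next lemma is a standard form of the martingale method for concentration (see McDiarmid [12]).

LEMMA 2.3. *Let $F$ be a bounded function of independent variables $Y_1,\dots,Y_n$. Suppose that $|F-F_j|\le\psi_j(Y_j)$ for each $j$, where $F_j$ is a bounded function of the variables other than $Y_j$. Put $V=\sum_jE\psi_j^2(Y_j)$. Then $\operatorname{Var}F\le V$. If moreover $\psi_j\le A$ for all $j$, then*

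$$Ee^{\eta(F-EF)}\le e^{\eta^2V}\qquad(0\le\eta\le1/(2A)).$$

PROOF. Let $E_j$ denote conditional expectation given $Y_1,\dots,Y_j$, and put $R_j=E_j(F-F_j)$. Then $|R_j|\le\psi_j(Y_j)$. Since $E_jF_j=E_{j-1}F_j$, the martingale difference $Z_j=E_jF-E_{j-1}F$ equals $R_j-E_{j-1}R_j$. Thus $E_{j-1}Z_j^2\le E\psi_j^2(Y_j)$, which gives the variance bound.

If $\psi_j\le A$, then $|\eta Z_j|\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $E_{j-1}e^{\eta Z_j}\le\exp\{\eta^2E\psi_j^2(Y_j)\}$. Iteration completes the proof. ∎

For integers $u\le v$ and $y\in R^p$, define the stopping time $\tau(u,v,y)$ to be $u$ if $M_u(y)>0$, and $v$ otherwise.

LEMMA 2.4. *Let $x\in D$. Let $(u,v,y)$ run through a sequence along which $u\to\infty$, $v/u\to s\in(1,2)$ and $\|y-x\|/h_u\to0$. Then $T_{\tau(u,v,y)}(x)$ does not converge in law to $\mathcal N(0,\sigma^2(x))$.*

PROOF. Write $\tau=\tau(u,v,y)$ and $A=\{M_u(y)>0\}$. By (2.2) and $EM_u(x)=0$,

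$$EM_\tau(x)=(1-d_v/d_u)\,E[M_u(x)1_A].$$

We have $M_u(x)1_A\ge M_u(x)^+-|M_u(x)-M_u(y)|$. Since $h_j\ge h_u$ for $j\le u$, Lemma 2.1(iii) and the continuity of translation in $L^2$ give

$$E|M_u(x)-M_u(y)|^2\le C\sup_{\|z\|\le\|x-y\|/h_u}\int\{K(w+z)-K(w)\}^2dw\to0.$$

Proposition 2.2 and Lemma 2.1(ii) now yield

$$\liminf ET_\tau(x)\ge(1-s^{-2b})\,\sigma(x)/\sqrt{2\pi}>0.$$

On the other hand, $ET_\tau^2(x)\le ET_u^2(x)+ET_v^2(x)\le C$. Convergence to a centered law would therefore force $ET_\tau(x)\to0$. ∎

A *dimension function* is a continuous nondecreasing function $\phi:(0,\infty)\to(0,\infty)$ with $\phi(0+)=0$. The Hausdorff outer measure $\mathcal H^\phi(A)$ is the limit, as $\delta\to0$, of $\inf\sum\phi(r_i)$ over countable covers of $A$ by balls of radii $r_i\le\delta$. We shall use the following case of the mass transference principle of Beresnevich and Velani ([3], Theorem 2 and Remark 3).

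LEMMA 2.5. *Let $\phi$ be a dimension function such that $r^{-p}\phi(r)$ is nonincreasing and tends to infinity as $r\to0$. Let $r_j\to0$. If almost every point of $R^p$ lies in infinitely many of the balls $B(y_j,\phi(r_j)^{1/p})$, then $\mathcal H^\phi(B\cap\limsup_jB(y_j,r_j))=\infty$ for every ball $B$.*

## 3. Main Results

Let $N=\{N(t):t>0\}$ be a family of positive integer-valued random variables on $(\Omega,\mathcal B,P)$. They need not be stopping times. We call $N$ *nondecreasing* if $N(s)\le N(t)$ a.s. whenever $s\le t$. With $\Phi$ the standard normal distribution function, put

$$\Delta_t(x)=\sup_z\big|P\{T_{N(t)}(x)\le z\sigma(x)\}-\Phi(z)\big|\qquad(x\in D).$$

The *exceptional set* of $N$ is

$$\mathcal E(N)=\{x\in D:\Delta_t(x)\not\to0\text{ as }t\to\infty\}.$$

Thus $x\in D\setminus\mathcal E(N)$ means that $T_{N(t)}(x)$ converges in law to $\mathcal N(0,\sigma^2(x))$.

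DEFINITION. A set $A\subset R^p$ is *thin* if there are points $y_{ij}$ $(i,j\ge1)$ such that

$$A\subset\bigcup_{i=1}^\infty\ \limsup_{j\to\infty}B(y_{ij},2^{-j}).$$

Subsets and countable unions of thin sets are thin.

DEFINITION. The family $N$ satisfies *Condition B* if, for some constants $\pi(t)\to\infty$, the ratio $\log N(t)/\log\pi(t)$ is bounded away from zero and infinity in probability as $t\to\infty$.

REMARK. Condition B is much weaker than Condition A of [10], which is (1.3) with discrete $\theta$. It holds, for instance, whenever $P\{t^{1/100}\le N(t)\le t^{100}\}\to1$.

We now measure how much the family $N$ can affect each small cube. Fix $S,g,\lambda$ as in Section 2. Choose an integer $m_0$ such that

$$\kappa=2^{-m_0}\le\min\{b/(2p),\,1/(4p+16)\}.$$

For $m\ge m_0$ put

$$\nu_m=2^{2^m},\qquad \Lambda_m=[\nu_m,\nu_{m+1}),\qquad \rho_m=\nu_m^{-\kappa}.$$

Let $\mathcal Q_m$ be the collection of half-open dyadic cubes of side $\rho_m$ which meet $S$, and let $Q_m(x)$ be the one containing $x\in S$. The *weight* of $Q\in\mathcal Q_m$ is

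$$w(Q)=\sup_{x\in Q\cap S,\ t>0}\Big(E\big[\{g(T_{N(t)}(x))-\Gamma_g(x)-2\lambda\}\,1\{N(t)\in\Lambda_m\}\big]\Big)^+.$$

For $x\in S$, $t>0$ and any set $\mathcal J$ of integers $m\ge m_0$, the definition gives

$$Eg(T_{N(t)}(x))-\Gamma_g(x)-2\lambda\le P\Big\{N(t)\notin\bigcup_{m\in\mathcal J}\Lambda_m\Big\}+\sum_{m\in\mathcal J}w(Q_m(x)). \tag{3.1}$$

LEMMA 3.1. *There are constants $m_1$ and $C_1$, which may depend on $S,g,\lambda$ but not on $N$, such that for every nondecreasing family $N$,*

$$\sum_{Q\in\mathcal Q_m}w(Q)\le C_12^m\qquad(m\ge m_1).$$

The total weight is thus only of order $\log(1/\rho_m)$, although the number of cubes may be of order $\rho_m^{-p}$. The proof is given in the Appendix. Our main theorem is the following.

**THEOREM 3.2.** *Under the assumptions of Section 2, let $N(t)\to\infty$ in probability.*

(a) *With no further condition on $N$, $\int_D\Delta_t(x)f(x)\,dx\to0$.*

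(b) *If $N$ is nondecreasing, then $\mathcal H^\phi(\mathcal E(N))=0$ for every dimension function $\phi$ with $\sum_j\phi(2^{-j})<\infty$. In particular,*

$$(N(t)h_{N(t)}^p)^{1/2}(f_{N(t)}(x)-f(x))\longrightarrow\mathcal N(0,\sigma^2(x))\quad\text{in law}$$

*for all $x\in D$ outside a set of Hausdorff dimension zero.*

(c) *If $N$ is nondecreasing and satisfies Condition B, then $\mathcal E(N)$ is thin.*

PROOF. (a) Fix $t$ and apply Lemma 3.1 to the constant family whose members all equal $N(t)$. Taking $\mathcal J=\{m\ge l\}$ in (3.1), with $l\ge m_1$, we get

$$\int_S\big(Eg(T_{N(t)}(x))-\Gamma_g(x)-2\lambda\big)^+dx\le|S|\,P\{N(t)<\nu_l\}+C_1\sum_{m\ge l}2^m\rho_m^p,$$

where $|S|$ is the volume of $S$. Let $t\to\infty$, then $l\to\infty$, and then $\lambda\to0$. Doing the same with $1-g$, we find that $Eg(T_{N(t)}(\cdot))\to\Gamma_g$ in $L^1(S)$.

Since $\mathcal L$ is countable, every sequence $t_n\to\infty$ has a subsequence along which, for almost every $x$, the convergence holds for all $g\in\mathcal L$. Along this subsequence $\Delta_t\to0$ almost everywhere on $D$. Dominated convergence proves (a).

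(b) Define

$$\mathcal E_0=\Big\{x\in S:\limsup_{t\to\infty}Eg(T_{N(t)}(x))>\Gamma_g(x)+4\lambda\Big\}.$$

As $\mathcal L$ is closed under $g\mapsto1-g$, countably many sets of this form cover $\mathcal E(N)$. In both (b) and (c) it therefore suffices to treat $\mathcal E_0$.

Let $I_m$ be the set of integers in $(\kappa2^{m-2},\kappa2^{m-1}]$. These sets are disjoint, and for large $m$,

$$\#I_m=\kappa2^{m-2},\qquad \sqrt p\,\rho_m\le2^{-j}\quad(j\in I_m). \tag{3.2}$$

Fix a large $l$. Since $P\{N(t)<\nu_l\}\to0$, (3.1) gives

$$\sum_{m\ge l}w(Q_m(x))\ge2\lambda\qquad(x\in\mathcal E_0). \tag{3.3}$$

We convert this weighted cover into an ordinary one; for the general principle see Federer [7], 2.10.24. For $Q\in\mathcal Q_m$ with $m\ge l$, let $v(Q)$ be the sum of the weights of those cubes in $\mathcal Q_l,\dots,\mathcal Q_{m-1}$ which contain $Q$. By (3.3), for each $s\in(0,\lambda)$ the cubes with

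$$v(Q)\le s<v(Q)+w(Q)$$

cover $\mathcal E_0$. A given cube $Q$ is used for a set of values $s$ of length at most $w(Q)$. Enclose each cube of $\mathcal Q_m$ in a ball of radius $\sqrt p\,\rho_m$. Averaging over $s$, we find a cover for which the sum of $\phi$ over the radii is at most

$$\frac{C_1}{\lambda}\sum_{m\ge l}2^m\phi(\sqrt p\,\rho_m)\le C\sum_{m\ge l}\sum_{j\in I_m}\phi(2^{-j}).$$

Both this bound and the radii tend to zero as $l\to\infty$. Hence $\mathcal H^\phi(\mathcal E_0)=0$. The functions $\phi(r)=r^s$, $s>0$, give the statement on dimension.

(c) Put $m(t)=[\log_2\log_2\pi(t)]$. By Condition B there is an integer $J$ such that, for large $t$, the probability in (3.1) is at most $\lambda$ when $\mathcal J=\{m:|m-m(t)|\le J\}$. Hence each $x\in\mathcal E_0$ satisfies

$$w(Q_m(x))>\lambda/(2J+1)\quad\text{for infinitely many }m.$$

By Lemma 3.1, at most $C_22^m$ cubes of $\mathcal Q_m$ have such a weight, for some constant $C_2$. By (3.2), for large $m$ we can list their centers among points $y_{ij}$ with $i\le4C_2/\kappa+1$ and $j\in I_m$. Each of these cubes lies in the corresponding ball $B(y_{ij},2^{-j})$. Choose the remaining $y_{ij}$ arbitrarily. Since only finitely many values of $i$ are used, each $x\in\mathcal E_0$ belongs to $\limsup_jB(y_{ij},2^{-j})$ for some $i$. ∎

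Each part of Theorem 3.2 is sharp, even for stopping times which are nearly deterministic.

**THEOREM 3.3.** *Under the assumptions of Section 2, let $\varepsilon>0$. Each of the following families can be chosen, depending on $f$, to consist of stopping times with $|N(t)/t-1|\le\varepsilon$ for all large $t$.*

(a) *There is a family $N$, not monotone in $t$, with $\mathcal E(N)=D$.*

(b) *Let $\phi$ be a dimension function such that $r^{-p}\phi(r)$ is nonincreasing and $\sum_j\phi(2^{-j})=\infty$. There is a nondecreasing family $N$ with $\mathcal H^\phi(\mathcal E(N)\cap B)=\infty$ for every ball $B\subset D$.*

(c) *For every thin set $A\subset D$ there is a nondecreasing family $N$ with $A\subset\mathcal E(N)$.*

*Consequently, a subset of $D$ is contained in the exceptional set of some nondecreasing family satisfying Condition B if and only if it is thin.*

PROOF. Fix $\zeta$ with $1<\zeta<\min\{2,1+\varepsilon\}$, and put $N(t)=1$ for $t\le\zeta$. By Lemma 2.1(iv),

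$$\max_{u\le\zeta^{j+1}+1}2^{-j}/h_u\to0\qquad(j\to\infty). \tag{3.4}$$

We begin with (c). Let $y_{ij}$ be as in the definition of a thin set. The intervals

$$(s_{ij},s'_{ij}]=\big(\zeta^{\,j+2^{-i}},\ \zeta^{\,j+2^{1-i}}\big],\qquad i,j\ge1,$$

partition $(\zeta,\infty)$. For $t\in(s_{ij},s'_{ij}]$ set

$$N(t)=\tau(\lceil s_{ij}\rceil,\lceil s'_{ij}\rceil,y_{ij}).$$

This family is constant on each interval and lies between its rounded endpoints, so it is nondecreasing. It satisfies $t/\zeta\le N(t)\le\zeta t+1$.

Let $x\in A$. For some $i$ we have $\|x-y_{ij}\|\le2^{-j}$ for infinitely many $j$. Along these $j$, the ratio $\lceil s'_{ij}\rceil/\lceil s_{ij}\rceil$ tends to $\zeta^{2^{-i}}\in(1,2)$. Lemma 2.4 and (3.4) show that $x\in\mathcal E(N)$.

For (b), divergence of the series and monotonicity force $r^{-p}\phi(r)\to\infty$ as $r\to0$. On an auxiliary probability space take independent standard normal vectors $y_j$. For each $x$ there is $c(x)>0$ such that $x\in B(y_j,\phi(2^{-j})^{1/p})$ with probability at least $c(x)\phi(2^{-j})$. By the second Borel–Cantelli lemma and Fubini's theorem, some realization of $\{y_j\}$ satisfies the hypothesis of Lemma 2.5 with $r_j=2^{-j}$. Now apply (c) to $A=D\cap\limsup_jB(y_j,2^{-j})$.

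For (a), take a finite $2^{-j}$-net of $[-j,j]^p$. Divide $(\zeta^j,\zeta^{j+1}]$ into subintervals, one for each point $y$ of the net. On the subinterval of $y$ put $N(t)=\tau(\lceil\zeta^j\rceil,\lceil\zeta^{j+1}\rceil,y)$. Again $t/\zeta\le N(t)\le\zeta t+1$, and Lemma 2.4 applies at every $x\in D$.

The last assertion follows from (c) and Theorem 3.2(c). ∎

REMARK. Let $\phi(r)=(\log1/r)^{-s}$ near zero. The exceptional set of a nondecreasing family tending to infinity is $\mathcal H^\phi$-null when $s>1$, and may have infinite measure when $s=1$. It may also be residual in $D$, because $\limsup_jB(y_j,2^{-j})$ is residual when $\{y_j\}$ is dense. We do not claim that Theorem 3.2(c) holds without Condition B.

We finally turn to a prescribed point $x\in D$. Put $r_j=h_j\log^2(j+1)$ and $B_j=B(x,r_j)$. Define censored observations by $X_j^*=x$ if $X_j\in B_j$, and $X_j^*=X_j$ otherwise. Let $\mathcal G$ be generated by $X_1^*,X_2^*,\dots$ together with some $\sigma$-field independent of $\{X_j\}$.

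DEFINITION. The family $N$ satisfies *Condition C at $x$* if, for every $\varepsilon>0$, there are a discrete random variable $\theta$ and positive $\mathcal G\vee\sigma(\theta)$-measurable variables $N^*(t)$ such that

$$\limsup_{t\to\infty}P\{|N(t)/N^*(t)-1|>\varepsilon\}\le\varepsilon.$$

**THEOREM 3.4.** *Under the assumptions of Section 2, let $x\in D$. If $N(t)\to\infty$ in probability and $N$ satisfies Condition C at $x$, then $T_{N(t)}(x)$ converges in law to $\mathcal N(0,\sigma^2(x))$. Monotonicity of $N$ is not required.*

PROOF. Fix $g,\lambda$ and $S=\{x\}$, and use the notation of (2.3). Take $\theta$ and $N^*(t)$ corresponding to $\varepsilon=\min\{\lambda,1-1/q\}$. As in Rényi [14], we split according to the value of $\theta$. Choose events $A_i=\{\theta=\theta_i\}$, $i\le i_0$, for distinct values $\theta_i$, with total probability at least $1-\lambda$.

Let $\mathcal G_l=\mathcal G\vee\sigma(X_1,\dots,X_l)$ and $\mathcal G_\infty=\bigvee_l\mathcal G_l$. By martingale convergence we can fix $l$ with

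$$\sum_{i\le i_0}E\big|P(A_i\mid\mathcal G_\infty)-P(A_i\mid\mathcal G_l)\big|\le\lambda. \tag{3.5}$$

Put $Y_j=X_j$ for $j\le l$ and $Y_j=X_j^*$ for $j>l$, and abbreviate $K_j(x,X_j)$ to $K_j$. Since $f(x)>0$, we have $P\{X_j\in B_j\}\ge r_j^p/C$. Using also $\int\|u\|^2K^2(u)\,du<\infty$, we obtain for $j>l$

$$E\{E(|K_j|\mid Y_j)^2\}\le E[K_j^2\,1\{X_j\notin B_j\}]+\frac{(E|K_j|)^2}{P\{X_j\in B_j\}}\le Ch_j^{-p}\Big(\frac{h_j}{r_j}\Big)^2+Cr_j^{-p}\le\frac{Ch_j^{-p}}{\log^2(j+1)}.$$

After enlarging $C$, the final bound holds for $j\le l$ too.

The variable $\hat G_k=E(G_k(x)\mid\mathcal G_l)$ is a function of finitely many of the independent variables $Y_j$. The variable $F_j=E(G_k^{(j)}(x)\mid\mathcal G_l)$ does not involve $Y_j$. Hence Lemma 2.3 and (2.4) give

$$\operatorname{Var}\hat G_k\le C\sum_j\frac{\alpha_{jk}^2}{j\log^2(j+1)}\le\frac C{k^2},$$

where the last step follows on splitting the sum at $j=q^{k/2}$. We can therefore choose $k_0\ge k_1$ such that

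$$E\sup_{k\ge k_0}|\hat G_k-E\hat G_k|\le\Big(\sum_{k\ge k_0}\operatorname{Var}\hat G_k\Big)^{1/2}\le\lambda. \tag{3.6}$$

For the rest of this proof set $G_k=\hat G_k=0$ for all integers $k<k_0$.

Let $k^*=[L\log_2N^*(t)]$. If $|N(t)/N^*(t)-1|\le\varepsilon$ and $N(t)\ge q^{k_0+2}$, then $N(t)\in W_{k^*}$ and $k^*\ge k_0$. Thus

$$Eg(T_{N(t)}(x))-\Gamma_g(x)\le EG_{k^*}(x)+2\lambda+o(1).$$

On $A_i$, the index $k^*$ agrees with a $\mathcal G$-measurable index $k_i^*$. The variable $G_{k_i^*}(x)$ is $\mathcal G_\infty$-measurable and bounded by one. By (3.5), and then by (2.3) and (3.6),

$$EG_{k^*}(x)\le2\lambda+\sum_{i\le i_0}E\big[P(A_i\mid\mathcal G_l)\,G_{k_i^*}(x)\big]=2\lambda+\sum_{i\le i_0}E\big[P(A_i\mid\mathcal G_l)\,\hat G_{k_i^*}\big]\le4\lambda.$$

Hence $\limsup_tEg(T_{N(t)}(x))\le\Gamma_g(x)+6\lambda$. Let $\lambda\to0$, and apply the result to $1-g$ as well. ∎

REMARK. If (1.3) holds with any positive $\theta$, then Condition C holds at every point. Indeed, take $N^*(t)=\theta'\pi(t)$, where $\theta'$ is $\theta$ rounded down to an integer power of $1+\varepsilon/2$. The theorem of [10] is therefore a special case of Theorem 3.4.

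EXAMPLE. Suppose that $E\chi(X_1)=0$ and $E\chi^2(X_1)=1$. Let $N(t)$ be the first $n$ with $|\sum_{j\le n}\chi(X_j)|\ge t^{1/2}$. Given $x\in D$, define $N^*(t)$ in the same way from the centered versions $\chi_j^*$ of $\chi(X_j)1\{X_j\notin B_j\}$, and truncate it at $t^2$.

Since $E(\chi(X_j)-\chi_j^*)^2\to0$, Donsker's theorem and Kolmogorov's inequality show that the two rescaled partial sum processes converge jointly to the same Brownian motion. The exit time from $(-1,1)$ is continuous at almost every Brownian path. Hence $N(t)/t$ has a nondegenerate limit law on $(0,\infty)$, and $N(t)/N^*(t)\to1$ in probability. By Theorem 3.4, $\mathcal E(N)$ is empty.

Yet (1.3) fails for every $\pi(t)$ and every positive $\theta$. The same comparison shows that deleting finitely many summands changes $N(t)$ by a factor tending to one in probability. So $\theta$ would be a tail variable, hence a constant, contrary to the nondegenerate limit law of $N(t)/t$.

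## Appendix

PROOF OF LEMMA 3.1. We bound the effect of a data-dependent choice by means of exponential moments and the number of possible choices. This is a familiar device in the study of selection bias (see Russo and Zou [15]). Here monotonicity restricts the choices to monotone paths, which we count as in the usual first-moment bound for last-passage times.

Choose $m_1\ge m_0$ with $L2^{m_1}\ge k_1$, and fix $m\ge m_1$. Write $\nu=\nu_m$, $\rho=\rho_m$ and

$$\mathcal K=\{k:L2^m\le k<L2^{m+1}\}.$$

Let $x_1,\dots,x_R\in S$ have mutual distances at least $\rho$. Then $R\le C\rho^{-p}$. The constants below do not depend on $m$, on these points, or on $N$.

*Step 1: an exponential bound.* Take $I\subset\{1,\dots,R\}$ and nonrandom indices $k(i)\in\mathcal K$ for $i\in I$. Put

$$H_j(y)=\sum_{i\in I}\alpha_{j,k(i)}\,|K((x_i-y)/h_j)|.$$

We claim that

$$H_j(y)\le C\qquad\text{for all }j\text{ and }y. \tag{A.1}$$

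If $j\le\nu^{1/2}$, then $\alpha_{j,k(i)}\le\nu^{-b/2}$ because $q^{k(i)}\ge\nu$. Hence $H_j(y)\le C\nu^{\kappa p-b/2}\le C$.

If $j>\nu^{1/2}$, Lemma 2.1(iv) gives $h_j\le C\nu^{-1/(2p+8)}\le C\rho^2$. At most one $x_i$ lies at distance less than $\rho/2$ from $y$. Since $|K(u)|\le C\|u\|^{-p}$, each other term is at most $C(h_j/\rho)^p\le C\rho^p$. Thus $H_j(y)\le C+CR\rho^p\le C$, and (A.1) is proved.

By (2.4), Lemma 2.3 applies with

$$F=\sum_{i\in I}G_{k(i)}(x_i),\qquad F_j=\sum_{i\in I}G_{k(i)}^{(j)}(x_i),\qquad \psi_j=C(jh_j^p)^{-1/2}H_j.$$

The functions $\psi_j$ are uniformly bounded by (A.1) and (H1). By (A.1), (2.1) and (2.4),

$$\sum_jE\psi_j^2(X_j)\le C\sum_j\frac{EH_j(X_j)}{jh_j^p}\le C\sum_{i\in I}\sum_j\frac{\alpha_{j,k(i)}}j\le C\,\#I.$$

Also $EF\le\lambda\,\#I$ by (2.3). Therefore, for a sufficiently small fixed $\eta>0$,

$$E\exp\Big\{\eta\sum_{i\in I}(G_{k(i)}(x_i)-2\lambda)\Big\}\le\exp\{(C\eta^2-\eta\lambda)\,\#I\}\le z^{\#I},\qquad z=e^{-\eta\lambda/2}<1. \tag{A.2}$$

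*Step 2: monotone paths.* Let $\Xi$ be the maximum of $\sum_{i\in I}(G_{k(i)}(x_i)-2\lambda)$ over all intervals $I\subset\{1,\dots,R\}$, including the empty one, and all nondecreasing maps $k:I\to\mathcal K$.

Put $J=\#\mathcal K=L2^m$. There are at most $R$ intervals of length $s\ge1$, and each carries $\binom{s+J-1}{s}$ nondecreasing maps. By (A.2),

$$Ee^{\eta\Xi}\le1+R\sum_{s\ge1}\binom{s+J-1}{s}z^s\le(R+1)(1-z)^{-J}.$$

Since $\log(R+1)\le C2^m$, Jensen's inequality gives

$$E\Xi\le\eta^{-1}\{\log(R+1)-J\log(1-z)\}\le C2^m. \tag{A.3}$$

*Step 3: the weights.* Divide $\mathcal Q_m$ into $2^p$ classes according to the parities of the integer coordinates of the cubes. Points in different cubes of one class are at distance at least $\rho$.

Let $Q^1,\dots,Q^R$ be the cubes of positive weight in one class. For each $i$ choose nonrandom $x_i\in Q^i\cap S$ and $t_i>0$ at which the expectation defining $w(Q^i)$ is at least $w(Q^i)/2$. Number the cubes so that $t_1\le\dots\le t_R$.

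Almost surely $N(t_1)\le\dots\le N(t_R)$. The random set $I=\{i:N(t_i)\in\Lambda_m\}$ is then an interval, and $k(i)=[L\log_2N(t_i)]$ is a nondecreasing map from $I$ to $\mathcal K$. Since $N(t_i)\in W_{k(i)}$, we obtain

$$\sum_{i=1}^R\{g(T_{N(t_i)}(x_i))-\Gamma_g(x_i)-2\lambda\}\,1\{N(t_i)\in\Lambda_m\}\le\Xi\quad\text{a.s.}$$

Taking expectations and using (A.3) gives $\sum_iw(Q^i)\le2E\Xi\le C2^m$. Summing over the $2^p$ classes proves the lemma. ∎
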